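\documentclass[amsmath,amssymb,aps,pre,onecolumn]{revtex4-1}
\newtheorem{theorem}{Theorem}
\newcommand{\Wex}{W_{\mathrm{ex}}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\road}{\mathrm{road}}

\begin{document}

\title{Limited-control optimal protocols can be hard to compute and need not be unique}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Minimum-work protocols are well understood when the whole potential can be shaped at will, and when the driving is very slow or very fast. For limited control at arbitrary speed, Zhong and DeWeese derived Hamiltonian equations for the optimal protocol, solved them efficiently in examples, and left their uniqueness open. We show that the general problem is computationally hard and that uniqueness fails, already for one overdamped particle on a line with one control parameter. These are worst-case results about specially built multi-well potentials. When the control is a uniform force and all data are polynomially bounded, estimating the minimum work to within any fixed polynomial number of $k_BT$ is NP-hard. For general affine control and exponentially long durations, it is PSPACE-hard to decide whether the minimum excess work is exponentially small or at least inverse-polynomial. The same constructions give smooth potentials for which the Hamiltonian equations have exponentially many solutions, a potential with two globally optimal protocols, and problems of exponential duration in which every near-optimal protocol changes direction exponentially many times.
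\end{abstract}

\maketitle

\section{Introduction}

A central task of stochastic thermodynamics is to move a control parameter between two values, in a given time, with the least work \cite{seifert,schmiedl}. For overdamped motion this task is solved if the controller can shape the entire potential. It reduces to optimal transport \cite{aurell}, followed by a convex minimization over the final distribution \cite{zd24}. Most experiments offer only a few control parameters. In that case harmonic traps can be treated exactly \cite{schmiedl}, and general potentials can be treated in the slow \cite{sivak} and fast \cite{blaber} limits.

Zhong and DeWeese \cite{zd22} took up limited control at arbitrary speed. Pontryagin's principle led them to a pair of Hamiltonian partial differential equations, which they solved by forward and backward sweeps. They noted that they could not prove the solution to be unique. They also found, in a tilted double well, an optimal protocol that is not monotonic. Other work has produced gradient methods \cite{engel}, a tractable geodesic-counterdiabatic approximation \cite{zd24}, and bounds and geometric criteria for the cost of constraints \cite{kolchinsky,sawchuk}. It is natural to hope for a general, efficiently computable solution that would do for limited control what optimal transport does for full control.

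In this work we show that no such solution exists unless $\mathrm{P}=\mathrm{NP}$. We need only one overdamped particle in one dimension, with a potential $U_0(x)+\lambda U_1(x)$ and a scalar control $\lambda$. The obstruction is therefore distinct from the curse of dimensionality. Writing $m$ for the number of polynomial pieces of the potential, we prove four statements.
\begin{enumerate}
\item For a uniform force, $U_1=-x$, and any fixed $a$, computing the minimum work to within $m^a\,k_BT$ is NP-hard. This holds with the duration and all other data polynomial in $m$.
\item For general $U_1$, with energies of order $m^2\,k_BT$ and duration $e^{O(m^2)}$, it is PSPACE-hard to distinguish a minimum excess work of at most $2^{-m}k_BT$ from one of at least $m^{-5}k_BT$.
\item For a uniform force and suitable smooth potentials, the equations of Ref.~\cite{zd22} have a number of locally optimal solutions that is exponential in the number of wells. The global optimum can also fail to be unique.
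\item There are problems with $O(n^2)$ pieces and duration $e^{O(n^4)}$ in which every protocol made of fewer than $2^{n-1}$ monotonic stretches dissipates exponentially more than the optimum.
\end{enumerate}

The closest results on competing optima concern different problems: objectives that involve work fluctuations \cite{solon} or an added terminal penalty \cite{meibohm}, nonreciprocal forces \cite{bao}, and symmetry breaking with several controls \cite{sawchuk}. Exponentially many local optima have been seen numerically in quantum control \cite{day}. Hardness is classical for partially observed and unobserved Markov decision processes, where the transition matrices and costs can be chosen freely \cite{pt}, and it has recently been proved for optimizing the entropy production of Boolean circuits \cite{condon}. Here the dynamics is a one-dimensional diffusion with detailed balance, and the cost is the physical work. We know of no earlier hardness theorem in this setting. We borrow the idea of many small machines reading one common input from Kozen \cite{kozen}, the undoing of intermediate steps from Bennett \cite{bennett}, and the use of mutually blocking reversible moves from Hearn and Demaine \cite{hearn}.

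The paper is organized as follows. Section~\ref{sec:setup} states the problem. Section~\ref{sec:force} derives the hardness result for a uniform force, and Sec.~\ref{sec:affine} the one for affine control. Section~\ref{sec:examples} specializes the two constructions to obtain non-unique and highly non-monotonic protocols. We close with a discussion of scope. Two auxiliary estimates are proved in the Supplementary Materials.

\section{The limited-control problem}\label{sec:setup}

We set the diffusion coefficient and $k_BT$ to one. The particle obeys
\begin{equation}
dX_t=-\partial_xU(X_t,\lambda(t))\,dt+\sqrt2\,dB_t,\qquad U(x,\lambda)=U_0(x)+\lambda U_1(x).
\end{equation}
The functions $U_0,U_1$ have Lipschitz derivatives and are affine outside a bounded interval. The Boltzmann densities $\rho_{\mathrm{eq},i}$ and $\rho_{\mathrm{eq},f}$ at the end values $\lambda_i$ and $\lambda_f$ are assumed normalizable, and $X_0$ has density $\rho_{\mathrm{eq},i}$.

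A \emph{protocol} is any $\lambda\in L^2(0,t_f)$, with no bound on its amplitude. As in Ref.~\cite{zd22}, the work includes the jumps from $\lambda_i$ and to $\lambda_f$, and the first law gives
\begin{equation}\label{eq:work}
W[\lambda]=(\lambda_f-\lambda_i)\langle U_1\rangle_0+\int_0^{t_f}(\lambda_f-\lambda)\,\big\langle U_1''-U_1'\,\partial_xU\big\rangle_t\,dt .
\end{equation}
We write $\Wex=W-\Delta F$, where $\Delta F$ is the equilibrium free-energy difference, and $\Wex^*=\inf_\lambda\Wex$.

By Girsanov's theorem, the relative entropy between the path laws of two protocols $\lambda,\tilde\lambda$ is at most $\frac14\|U_1'\|_\infty^2\|\lambda-\tilde\lambda\|_2^2$. Hence $W$ is continuous on $L^2$, and the infimum may be taken over \emph{step protocols}, which are piecewise constant with finitely many jumps. For these, $W$ is the sum of the mean energy changes at the jumps.

An \emph{instance of size $m$} consists of rational numbers $\lambda_i,\lambda_f,t_f$ and functions $U_0,U_1$ made of $m$ polynomial pieces, of degree at most three, with rational knots and coefficients. Numbers are written in binary. The letters $C$ and $c$ denote positive absolute constants that may change from line to line.

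\section{Uniform force derivation}\label{sec:force}

Take a graph with vertices $1,\dots,n$. Let $\tau$ be the least size of a vertex cover, that is, of a set of vertices meeting every edge. Computing $\tau$ is NP-hard \cite{karp}. We will encode $\tau$ in the minimum work.

The initial ensemble will be divided among several tracks, all driven by the same force. A constant force is nearly optimal, but leaves some probability stuck behind small gates. A short pulse of force costs work and opens all gates at once. Probability that passes its gates on schedule reaches a long downhill slide, which lowers the work.

\subsection{The potential}

Adding isolated vertices, we may assume that $n$ is large. Fix an integer $k\ge200$ and put
\begin{equation}
T=20n+20,\qquad S=n^4,\qquad \ell=n^{-40},\qquad \nu=\ell^2,\qquad \varepsilon=n^{-k}.
\end{equation}
In this section $O(\cdot)$ and $o(\cdot)$ refer to $n\to\infty$, uniformly in the graph and the protocol. We take
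\begin{equation}
U=\frac{V(x)-\lambda x}{\varepsilon},\qquad t_f=\varepsilon T,\qquad\lambda_i=-S-1,\qquad\lambda_f=2 .
\end{equation}
Absorbing $1/\varepsilon$ into $\lambda$ gives the form $U_1=-x$. Measure time in units of $\varepsilon$ and put $u=\lambda-1$. Then
\begin{equation}
dX_t=b_t\,dt+\sqrt{2\varepsilon}\,dB_t,\qquad b_t=1+u(t)-V'(X_t),
\end{equation}
and Eq.~\eqref{eq:work} becomes
\begin{equation}\label{eq:reduced}
\varepsilon W=(\lambda_i-2)\langle x\rangle_0-T+\cW[u],\qquad \cW[u]=\EE\,\omega,\qquad \omega=\int_0^T\big[u^2+(1-u)V'(X_t)\big]dt .
\end{equation}

We first build a continuous piecewise linear function $P$. A $\road(d)$ is a segment of slope $0$ and length $d$. A \emph{gate} has slope $2$ and length $\ell$. A \emph{slide} has slope $-S$ and length $S$. For each $i=1,\dots,n$ there is a \emph{clock track}, which from left to right reads
\begin{equation}
\road(20i-2),\ \text{gate},\ \road(T-20i-2),\ \text{slide},\ \road(2T).
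\end{equation}
For each edge $\{i,j\}$ with $i<j$ there is an \emph{edge track}
\begin{equation}
\road(20i+5),\ \text{gate},\ \road(20(j-i)-12),\ \text{gate},\ \road(T-20j-13),\ \text{slide},\ \road(2T).
\end{equation}
These are the $N\le n^2$ \emph{side tracks}. To their right we place the \emph{main track}, a $\road(2T)$ followed by a half-line of slope $3$. The left end of a track is its \emph{foot}. Successive tracks are joined by segments of slope $-S-2$, and $P$ has this slope to the left of the first track as well.

The function $P-\lambda_ix$ has slope at least $1$ on the tracks and $-1$ elsewhere, so its local minima are the feet. Choose the lengths of the joining segments so that it equals $0$ at the main foot and $\varepsilon\gamma$ at every side foot. Here $\gamma$ is a multiple of $n^{-4}$ within $n^{-4}$ of $\ln(S/8\ell)$. Each joining segment has length $O(ST)$. Finally, let $V$ be the convolution of $P$ with an even probability density supported in $[-\nu,\nu]$ and bounded by $1/\nu$. Then $|V'|\le S+2$ and $|V''|=O(S/\nu)$. The uniform density gives an instance of size $m=\Theta(N)$ whose numerators and denominators are polynomial in $n$.

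Call a path \emph{typical} if $X_0$ is within $2\nu$ of a foot and $|\sqrt{2\varepsilon}B_t|\le\nu$ on $[0,T]$. The other paths have probability smaller than any power of $1/n$, and $\rho_{\mathrm{eq},i}$ has exponential tails. They therefore contribute $o(\ell)$ wherever we discard them below. All feet have the same local shape, so the main track has probability $1-O(\ell)$ and each side track has probability
\begin{equation}\label{eq:weight}
\frac{8\ell}{S}\big(1+O(n^{-4})\big).
\end{equation}

\subsection{Lower bound on the work}

Consider any $u$ with $\cW[u]\le0$. We first show that $u$ is small. The integrand of $\omega$ equals $(b_t-1)^2+V'(X_t)b_t$, so It\^o's formula gives
\begin{equation}\label{eq:ito}
\EE[\omega\mid X_0]=\EE\Big[\int_0^T(b_t-1)^2dt+V(X_T)-V(X_0)\,\Big|\,X_0\Big]+o(\ell).
\end{equation}
The error is at most $\varepsilon T\|V''\|_\infty$.

Since $P\ge\lambda_ix$, with equality at the main foot, $V$ takes its global minimum on the main road. The difference $V(X_0)-\min V$ is $O(S\nu)$ near the main foot and $O(NS^2T)=O(n^{11})$ near a side foot. The side tracks have total probability $O(\ell/n^2)$. Equation~\eqref{eq:ito} therefore yields $\EE\int(b_t-1)^2dt=O(n^9\ell)$, and some typical path on the main track obeys the same bound.

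By the Cauchy--Schwarz inequality, that path is at distance $t+O(\sqrt{n^9\ell t}+\nu)$ from its foot. After a time $t_0=O(n^9\ell)$ it remains where $V'=0$, and there $u=b_t-1$. Before $t_0$ we have $|u|\le|b_t-1|+S+2$. Hence
\begin{equation}\label{eq:apriori}
\|u\|_2^2=O(S^2n^9\ell)=O(n^{-23}).
\end{equation}
It follows that every typical path satisfies, uniformly in $t$,
\begin{equation}\label{eq:path}
X_t=X_0+\int_0^t\big(1-V'(X_s)\big)ds+o(1).
\end{equation}
In particular, it needs a time at least $d-o(1)$ to traverse a $\road(d)$.

Typical paths on the main track have $V'(X_t)=0$ for $1\le t\le T$. By Eqs.~\eqref{eq:ito} and \eqref{eq:apriori}, the main track contributes at least $\int_1^Tu^2dt-o(\ell)$ to $\cW$. On a side track, Eqs.~\eqref{eq:apriori} and \eqref{eq:path} give
\begin{equation}\label{eq:side}
\omega=-(X_T-X_0)+O(T).
\end{equation}
No typical path finishes the last road, so the displacement is at most $S+O(T)$. It is at most $O(T)$ if the slide is not reached. By Eq.~\eqref{eq:weight}, a side track contributes at least $-8\ell$, and at least $0$ if no typical path reaches its slide. The errors in these two statements sum to $o(\ell)$, because $NT/S\to0$.

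Introduce the \emph{clock windows} $[20i-3,20i+3]$ and the \emph{vertex windows} $[20i+3,20i+17]$ for $i=1,\dots,n$. They lie in $[1,T]$ and have disjoint interiors. A window $I$ is \emph{pulsed} if
\begin{equation}
\int_I(u-1)_+\,dt\ge\ell-4\nu .
\end{equation}
The central part of a gate has length $\ell-2\nu$ and drift $u-1$, and noise supplies a displacement of at most $2\nu$. So if a typical path has not reached a gate when an unpulsed window begins, it has not passed that gate when the window ends.

On clock track $i$, the gate is reached no earlier than $20i-2-o(1)$. If clock window $i$ is unpulsed, the gate is passed after $20i+3$, and the slide cannot be reached before $T+1-o(1)$.

On edge track $\{i,j\}$, suppose that vertex windows $i$ and $j$ are both unpulsed. The first gate is reached after $20i+5-o(1)$ and passed after $20i+17$. The second is reached after $20j+5-o(1)$ and passed after $20j+17$. The slide cannot be reached before $T+4-o(1)$.

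Let $p$ be the number of pulsed windows, and let $\cC(u)$ be the set of vertices whose vertex windows are pulsed. Let $r$ be the number of unpulsed clock windows plus the number of edges missed by $\cC(u)$. We have shown that $\cW\ge\int_1^Tu^2dt-8\ell(N-r)-o(\ell)$. Since $u^2\ge4(u-1)_+$,
\begin{equation}\label{eq:lower}
\cW[u]\ge\cW_0+4\ell(p+r-n-\tau)+4\ell r+4\sum_{I\ \mathrm{unpulsed}}\int_I(u-1)_+\,dt-o(\ell),
\end{equation}
where
\begin{equation}
\cW_0=4\ell(n+\tau)-8\ell N\le-4\ell N .
\end{equation}
Adding one endpoint of each missed edge to $\cC(u)$ produces a cover, so $p+r\ge n+\tau$. Thus $\cW\ge\cW_0-o(\ell)$. This holds trivially when $\cW>0$, and so it holds for every protocol.

\subsection{A protocol attaining the bound}

Let $\cC$ be a minimum cover. Set $u=2$ during pulses of duration $\ell+10\nu$, and $u=0$ otherwise. The pulses start at the times $20i$ for all $i$, and at the times $20i+10$ for $i\in\cC$. Then $\int u^2dt=4\ell(n+\tau)+o(\ell)$, and $(1-u)V'\le0$ along typical paths on the main track.

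On a side track the drift is at least $1$, except within $\nu$ of a gate between pulses. Once a typical path has come within $\nu$ of a gate, it never falls more than $3\nu$ behind the gate's left end. The next pulse carries it at least $5\nu$ beyond the right end, and it does not return. The following times hold up to $o(1)$.
\begin{itemize}
\item On clock track $i$, the gate is passed by time $20i$.
\item On edge track $\{i,j\}$ with $i\in\cC$, the first gate is passed by $20i+10$. The second is reached by $20j-2$ and passed by $20j$.
\item If $i\notin\cC$, then $j\in\cC$. The first gate is passed by $20i+20$. The second is reached by $20j+8$ and passed by $20j+10$.
\end{itemize}
Every slide is thus reached by $T-2$ and finished by $T-1$. Equation~\eqref{eq:side} applies to this protocol too, and with Eq.~\eqref{eq:weight} it gives $\cW\le\cW_0+o(\ell)$. Therefore
\begin{equation}
\Wex^*=\frac{(\lambda_i-2)\langle x\rangle_0-T+4\ell n-8\ell N}{\varepsilon}-\Delta F+\frac{4\ell}{\varepsilon}\big(\tau+o(1)\big).
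\end{equation}

The equilibrium terms are one-dimensional integrals with polynomially bounded data. Quadrature on a grid of polynomial size evaluates them with error $o(\ell/\varepsilon)$. An estimate of $\Wex^*$ to within $\ell/\varepsilon=n^{k-40}$ then determines $\tau$. By Eq.~\eqref{eq:lower}, any protocol within $\ell/\varepsilon$ of the optimum also exhibits a minimum cover, namely $\cC(u)$. Since $m=O(n^2)$ and $k$ is arbitrary, we have proved our first result.

\begin{theorem}\label{thm:np}
Fix $a>0$. For instances of size $m$ with $U_1=-x$, it is NP-hard to compute $\Wex^*$ to within an additive error $m^a$. It is also NP-hard to find a step protocol whose work is within $m^a$ of the infimum. Both statements hold when all numerators and denominators in the instance, including those of $t_f$, are bounded by a polynomial in $m$ that depends only on $a$.
\end{theorem}

\section{Affine control derivation}\label{sec:affine}

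The instances above dissipate a great deal under every protocol. We now ask whether a given task can be performed almost reversibly. The ensemble will be split into equal portions that act as the registers of a machine. Moving $\lambda$ slowly through a particular value changes one register reversibly. If another register is in the wrong state at that time, its probability leaks downhill and dissipates.

\subsection{Registers and switches}

A \emph{guarded system} has Boolean variables $y_1,\dots,y_n$, all initially zero, and a target assignment. The variable $y_i$ may be flipped whenever its guard $G_i$ is true. Each guard is a conjunction of clauses $(\phi\vee\psi)$, where $\phi$ and $\psi$ are literals in the other variables. We allow $\phi=\psi$.

Deciding whether the target can be reached is PSPACE-hard. Indeed, Gopalan, Kolaitis, Maneva and Papadimitriou \cite{gkmp} proved that the following problem is PSPACE-complete: given a 3-CNF formula and two satisfying assignments, decide whether they are joined by single-variable flips through satisfying assignments. Eliminate unit clauses and tautologies, and negate variables so that the first assignment is zero. Flipping $y_i$ preserves satisfaction exactly when every clause that contains $y_i$ or $\neg y_i$ has another true literal. This condition is a guard.

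We translate a guarded system into a set of \emph{registers}. A register is a row of two or three states, with a \emph{switch} between neighboring states. A state may \emph{block} switches of other registers. A \emph{legal move} takes one register across a switch that no current state blocks. There are four kinds of register.
\begin{enumerate}
\item A \emph{variable register} for $y_i$ has states $0$ (initial) and $1$. Each state blocks the switches of all keys for the literal that it makes false.
\item A \emph{key} for a literal has states off (initial) and on, and is assigned to one switch. The state off blocks that switch. The state on blocks the switch of the literal's variable.
\item Each clause $(\phi\vee\psi)$ of $G_i$ has a \emph{clause register} with states $\mathsf L,\mathsf M,\mathsf R$, initially $\mathsf M$. A new key for $\phi$ is assigned to its switch $\mathsf{ML}$, and a new key for $\psi$ to its switch $\mathsf{MR}$. The states $\mathsf L$ and $\mathsf R$ block the switches of these two keys, respectively. The state $\mathsf M$ blocks the switch of $y_i$ and the $\mathsf{MR}$ switches of the later clauses of $G_i$.
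\item There are two \emph{terminal registers}: $Z$, with states $0$ (initial) and $1$, and $Y$, with states $\mathsf L,\mathsf M,\mathsf R$, initially $\mathsf M$. The state $Z=0$ blocks the switch $\mathsf{MR}$ of $Y$, and $Y=\mathsf M$ blocks the switch of $Z$. The switch $\mathsf{ML}$ of $Y$ has $n$ keys, one for each literal that is true at the target.
\end{enumerate}
From now on $N$ denotes the number of registers. The \emph{final configuration} is the initial one, except that $Z=1$ and $Y=\mathsf R$.

We claim that the final configuration is legally reachable if and only if the target is reachable. Along any legal sequence, a key that is on has a true literal, and a clause register that is not in $\mathsf M$ has a key that is on. So $y_i$ flips only when $G_i$ holds. Moreover, $Z$ must move before $Y$ can enter $\mathsf R$, and at that moment $Y=\mathsf L$. When $Y$ entered $\mathsf L$ its $n$ keys were on, so the variables were at the target.

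Conversely, suppose that $G_i$ holds. Go through its clauses in order, each time turning on the key of a true literal and moving the clause register to that side. Flip $y_i$, and undo the preparations in reverse order. In this way the target is reached in at most $2^n$ flips. Then turn on the $n$ keys, move $Y$ to $\mathsf L$, set $Z=1$, and return $Y$ to $\mathsf M$. Restore the keys and variables, and move $Y$ to $\mathsf R$. This proves the claim, using at most $CN2^n$ moves.

\subsection{The potential}

Set $\lambda_i=0$ and $\lambda_f=40$. Each switch receives its own \emph{station} $\theta$ on the $\lambda$ axis. The switch $\mathsf{MR}$ of $Y$ has station $10$, and the switch of $Z$ has station $20$. The others receive $50,60,70,\dots$, subject to two rules. The keys for any one literal are consecutive. For each $i$, the $\mathsf{MR}$ switches of the clauses of $G_i$, in order, and then the switch of $y_i$, are consecutive. We append one spare station with no switch, and let $\Lambda=O(N)$ exceed it by $10$.

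Each state has two sides, and each side has a \emph{range} $[\alpha,\beta]$.
\begin{itemize}
\item A side facing a switch with station $\theta$ has range $[\theta,\theta]$, with one exception. The side of $\mathsf M$ that faces $\mathsf R$ has range $[\theta,\beta]$, where $\beta$ is the last station blocked by $\mathsf M$.
\item A side at the end of a register is called \emph{outer}. Its range is the smallest interval containing the stations that the state blocks, or the spare station if it blocks none.
\end{itemize}
By the two rules, the switches with stations in the ranges of a state are exactly those that it adjoins or blocks.

Put $E=\kappa N$, where $\kappa$ is a sufficiently large absolute integer. The constants $C$ and $c$ do not depend on $\kappa$. Put $H=2E\Lambda$, and let $t_f$ be an integer with
\begin{equation}
e^{H+4E}\le t_f\le2e^{H+4E}.
\end{equation}

Every state has an energy $w(\lambda)$ that is affine in $\lambda$. Each switch joins the initial state of its register, called \emph{near}, to another state, called \emph{far}. We require
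\begin{equation}\label{eq:bias}
w_{\mathrm{far}}=w_{\mathrm{near}}-2E(\lambda-\theta).
\end{equation}
This leaves one affine function free in each register. A side with range $[\alpha,\beta]$ has two \emph{barrier energies}
\begin{equation}
a^+=w+H+E(\lambda-\beta),\qquad a^-=w+H+E(\alpha-\lambda).
\end{equation}
Their maximum is at most $w+H$ inside the range, and equals $w+H+E\,\mathrm{dist}(\lambda,[\alpha,\beta])$ outside it. Also
\begin{equation}\label{eq:ramps}
w+H/2\le a^\pm\le w+3H/2\qquad\text{for }0\le\lambda\le\Lambda .
\end{equation}
At a switch, $a^-_{\mathrm{near}}$ and $a^+_{\mathrm{far}}$ coincide. We call their common value $v$.

We now prescribe $U$ at consecutive integers, called nodes. Going through the registers one after another, we list these energies:
\begin{equation}\label{eq:nodes}
\begin{array}{ll}
\text{a state:}& w,\ w;\\[2pt]
\text{a switch, read from near to far:}& a^+_{\mathrm{near}},\ v,\ v,\ a^-_{\mathrm{far}};\\[2pt]
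\text{an outer side, read outward:}\quad& a^+,\ a^-,\ a^-,\ a^--H-5E,\ a^--H-5E.
\end{array}
\end{equation}
Between neighboring nodes we interpolate with the monotonic profile $3s^2-2s^3$, $0\le s\le1$. At distance $s$ beyond either extreme node, $U$ is the energy of that node plus $\int_0^s\min(s',1)\,ds'$. The result has the form $U_0+\lambda U_1$, with $m=\Theta(N)$ pieces.

A repeated energy in Eq.~\eqref{eq:nodes} produces a flat segment of unit length. We call it a \emph{well} at energy $w$, a \emph{ridge} at energy $v$ or $a^-$, and a \emph{pit} at energy $a^--H-5E$. The \emph{home} of a state is its well together with the two adjacent unit segments. Its \emph{cell} is the smallest closed interval containing the ridges on its two sides.

Choose the free affine function of each register so that $\int e^{-U}dx=1+O(e^{-E})$, both over the initial home at $\lambda_i$ and over the final home at $\lambda_f$. The required $O(E)$ digits are computable in polynomial time from the exponential series. We then have $|U_1|\le CE$. For $0\le\lambda\le\Lambda$, the node energies and $\partial_xU$ are bounded in magnitude by $CE^2$.

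At $\lambda_i$, every node of a register outside its initial well lies at least $5E$ above that well. The same is true of the final well at $\lambda_f$. For wells and barriers this follows from Eqs.~\eqref{eq:bias} and \eqref{eq:ramps}. A pit lies $E(\alpha-\lambda-5)$ above its own well, which settles every case except the pit of $Z=0$ at $\lambda_f$. That pit is $35E$ below the well $Z=0$, which is $40E$ above the well $Z=1$.

Consequently $\rho_{\mathrm{eq},i}$ gives probability $(1+O(e^{-E}))/N$ to each initial home and $O(e^{-5E})$ to the rest of the line. The same holds for $\rho_{\mathrm{eq},f}$ and the final homes, and $\Delta F=O(e^{-E})$.

\subsection{Low work implies a legal sequence}

Fix any step protocol, with arbitrary real values. Let $\rho$ be the density and $J=-\rho\,\partial_xU-\partial_x\rho$ the current. Between jumps the nonequilibrium free energy decreases at the rate $\sigma(t)=\int J^2/\rho\,dx$. This gives the standard balance \cite{seifert}
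\begin{equation}\label{eq:balance}
\Wex=\int_0^{t_f}\sigma\,dt+D_{\mathrm{KL}}\big(\rho(\cdot,t_f)\,\|\,\rho_{\mathrm{eq},f}\big).
\end{equation}

Probability with a route downhill must dissipate. To be precise, suppose that a flat unit segment of energy $h$ lies within a bounded distance of $x$, and let $\overline U$ be the largest energy on the way there. Section~SM.1 shows that
\begin{equation}\label{eq:downhill}
\rho(x,t)\le2e^{h-U(x)}+C\sigma(t)\,e^{\overline U-U(x)} .
\end{equation}

Define the \emph{traffic} of a ridge as $\Phi=\int_{\mathrm{ridge}}|J|\,dx$. It satisfies $2\Phi\le\sigma+\int_{\mathrm{ridge}}\rho\,dx$. From the ridge of a switch, go to the near well if $\lambda\le\theta$ and to the far well otherwise. The energy never exceeds $v$ on the way, and the well is $H+E|\lambda-\theta|$ below the ridge. From an outer ridge, go to the pit. Equation~\eqref{eq:downhill} gives, for all real $\lambda$,
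\begin{equation}\label{eq:traffic}
\Phi_{\mathrm{switch}}\le C\big(\sigma+e^{-H-E|\lambda-\theta|}\big),\qquad \Phi_{\mathrm{outer}}\le C\big(\sigma+e^{-H-5E}\big).
\end{equation}

Next, let a state of energy $w$ block the switch with station $\theta$, and let $\mu(t)$ be the probability of its cell. Suppose that $\delta=|\lambda-\theta|<5$, so that Eq.~\eqref{eq:ramps} applies and $U\ge w$ on the cell. From any $x$ in the cell, leave through the side whose range contains $\theta$. This leads to a pit or, for a state $\mathsf M$, to the well $\mathsf R$.

The pit has energy at most $w+E\delta-5E$. In the second case $\lambda$ exceeds the station of $\mathsf{MR}$ by at least $5$, so the well $\mathsf R$ has energy at most $w-10E$. In both cases the nodes on the exit side are no higher than $w+H+E\delta$. If $x$ lies on the opposite side, reaching the well first requires a climb of at most $H$, by Eq.~\eqref{eq:ramps}. Thus $\overline U-U(x)\le H+E\delta$, and Eq.~\eqref{eq:downhill} gives
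\begin{equation}
\mu\le Ce^{E\delta}\big(e^H\sigma+e^{-5E}\big).
\end{equation}
Combining this with Eq.~\eqref{eq:traffic} and $\mu\le1$, we find
\begin{equation}\label{eq:product}
\Phi_{\mathrm{switch}}\,\mu\le C\big(\sigma+e^{-H-5E}\big).
\end{equation}
For $\delta\ge5$, Eq.~\eqref{eq:product} follows from Eq.~\eqref{eq:traffic} alone.

A general protocol may leave registers spread over several states. We extract definite states by following random quantiles. Let $F(x,t)=\int_{-\infty}^x\rho\,dx'$. For each register $j$, pick a level $q_j$ uniformly from the image of its initial home under $F(\cdot,0)$. This interval has length at least $1/(2N)$. The \emph{marker} $Q_j(t)$ is defined by $F(Q_j(t),t)=q_j$, and is continuous because $\rho>0$. On every ridge, pick a uniform point $\xi$, called its \emph{cut}. All these choices are independent.

At time $t$, a marker lies in a set $A$ with probability at most $2N\int_A\rho\,dx$. For almost every $\xi$, the function $F(\xi,\cdot)$ is absolutely continuous with derivative $-J(\xi,\cdot)$. The one-dimensional area formula therefore gives
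\begin{equation}\label{eq:area}
\EE\sum_{t:\,Q_j(t)=\xi}g(t)\le2N\int_0^{t_f}\Phi(t)\,\EE g(t)\,dt
\end{equation}
for every nonnegative random function $g$ that is independent of $(q_j,\xi)$. Taking $g=1$ shows that each marker almost surely meets the cuts of its register finitely often. Taking $g(t)$ to indicate that another marker is at one of its own cuts shows that no two such meetings are simultaneous.

Consider four ways of failing:
\begin{enumerate}
\item[(a)] a marker meets an outer cut of its register;
\item[(b)] a marker meets the cut of one of its switches while $|\lambda-\theta|\ge5$;
\item[(c)] a marker meets the cut of one of its switches while the marker of another register is in the cell of a state of that register that blocks the switch;
\item[(d)] at time $t_f$, a marker lies outside the union of the final homes.
\end{enumerate}
We bound (a) and (b) by Eqs.~\eqref{eq:traffic} and \eqref{eq:area}. We bound (c) by Eqs.~\eqref{eq:product} and \eqref{eq:area}, summed over $O(N^2)$ pairs of a switch and a blocking state. For (d) we use the entropy inequality $\int_A\rho\le D_{\mathrm{KL}}(\rho\|\rho_{\mathrm{eq},f})+2\int_A\rho_{\mathrm{eq},f}$. Since $t_fe^{-H-5E}\le2e^{-E}$, Eq.~\eqref{eq:balance} gives
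\begin{equation}
\mathrm{Prob}(\text{failure})\le CN^4\big(\Wex+e^{-E}\big).
\end{equation}

If there is no failure, read the state of each register from the position of its marker among its cuts. The states then change one at a time, by legal moves, and end in the final configuration. For large $\kappa$ we have therefore shown that
\begin{equation}\label{eq:sound}
\Wex<cN^{-4}\quad\Longrightarrow\quad
\begin{array}{l}\text{a legal sequence reaches the final configuration, and each}\\ \text{of its moves occurs while $\lambda$ is less than $5$ from its station.}\end{array}
\end{equation}

\subsection{A legal sequence implies low work}

We need a relaxation estimate, proved in Sec.~SM.2. Fix $\lambda\in[0,\Lambda]$ and an interval $I$ of length at most $11$. Suppose that $U$ takes its minimum $h$ over $I$ on a well contained in $I$. Suppose also that $U(z)\le U(x)+\Gamma$ whenever $z$ lies between $x\in I$ and this well, and that $U\ge h+G$ at both ends of $I$. Let $g_I$ be the Boltzmann density conditioned on $I$. A probability density initially bounded by $2g_I$ becomes, after a time $s$, a density $\rho_s$ with
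\begin{equation}\label{eq:relax}
\|\rho_s-g_I\|_1\le\exp\big(-se^{-\Gamma}/121\big)+C(1+s)E^4e^{-G}.
\end{equation}

Take a legal sequence of at most $CN2^n$ moves. We change $\lambda$ in steps of size $\eta=1/\lceil e^{E/2}\rceil$. For a move from near to far at station $\theta$, first \emph{travel} to $\theta-1$, waiting a time $e^E$ after each step. Then \emph{sweep} to $\theta+1$, waiting a time $E^2e^{H+3E}$ after each step. For the opposite move, exchange $\theta-1$ and $\theta+1$. After the last move, travel to $\lambda_f$.

The distance covered by $\lambda$ is at most $CN^22^n\le e^{E/20}$, so there are $M\le2e^{0.55E}$ steps. They take less time than $t_f$. We spend the remainder in equilibrium at $\lambda_i$ before starting.

Let $\lambda_k$ be the value after step $k$. Let $A_{jk}$ be the home of the current state of register $j$, except during a sweep that moves this register. During such a sweep, let it be the smallest interval containing both homes involved. Define $\bar\rho_k$ as the average over $j$ of the Boltzmann densities at $\lambda_k$ conditioned on $A_{jk}$. We apply Eq.~\eqref{eq:relax} to each register as follows.
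\begin{itemize}
\item During travel, take $I=A_{jk}$, with $\Gamma=0$ and $G=H/2\ge60E$.
\item During a sweep, the ranges of the current state of an idle register are at distance at least $9$ from $\lambda$, because the move is legal. Extend $I$ from the well, on each side, to the first node of energy at least $w+H+9E$. Then $\Gamma=0$ and $G=H+9E$.
\item For the moving register, let $I$ contain both wells, and extend it in the same way on the two sides that face away from the switch. The nodes between the wells are at most $H+3E$ above the lower well. Thus $\Gamma=H+3E$ and $G=H+9E$.
\end{itemize}
In all three cases the right side of Eq.~\eqref{eq:relax} is at most $e^{-2E}$ for large $\kappa$.

Three comparisons connect successive steps. First, $I\setminus A_{jk}$ carries a fraction $O(e^{-H/2})$ of the Boltzmann weight of $I$. Second, a step changes Boltzmann weights by a factor $e^{O(E\eta)}$. Third, $A_{jk}$ differs from $A_{j,k-1}$ only when $\lambda_{k-1}=\theta\pm1$. The two sets are then nested, and by Eq.~\eqref{eq:bias} their weights at $\lambda_{k-1}$ agree up to a factor $1+O(e^{-2E})$.

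Hence each component of $\bar\rho_{k-1}$ is within $Ce^{-2E}$, in $L^1$, of a probability density bounded by $2g_I$. It follows that step $k$ carries $\bar\rho_{k-1}$ to within $Ce^{-2E}$ of $\bar\rho_k$. The evolution contracts $L^1$ distances, so the true density $\rho_k$ at the end of step $k$ satisfies
\begin{equation}\label{eq:track}
\|\rho_k-\bar\rho_k\|_1\le C\big(e^{-E}+Me^{-2E}\big)\le Ce^{-E}.
\end{equation}

Put $f_k=-N^{-1}\sum_j\ln\int_{A_{jk}}e^{-U(x,\lambda_k)}dx$. Taylor's theorem, the third comparison and Eq.~\eqref{eq:track} show that the work of step $k$ is
\begin{equation}
(\lambda_k-\lambda_{k-1})\int U_1\rho_{k-1}\,dx=f_k-f_{k-1}+O\big(E^2\eta^2+e^{-2E}+E\eta e^{-E}\big).
\end{equation}
The sum telescopes, and $f_0$, $f_M$ and $\Delta F$ are all $O(e^{-E})$. For large $\kappa$ we obtain
\begin{equation}\label{eq:complete}
\Wex\le CME^2e^{-E}\le e^{-E/4}\le2^{-m}.
\end{equation}

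If the target of the guarded system is reachable, Eq.~\eqref{eq:complete} applies. If it is not, Eq.~\eqref{eq:sound} gives $\Wex^*\ge cN^{-4}$. Since $m\ge N$, this is at least $m^{-5}$ once $N$ is large, which unused variables ensure. The instance is computable in polynomial time, and our second result follows.

\begin{theorem}\label{thm:pspace}
For instances of size $m$, it is PSPACE-hard to distinguish $\Wex^*\le2^{-m}$ from $\Wex^*\ge m^{-5}$. This holds with $\lambda_i=0$, $\lambda_f=40$ and $t_f=e^{O(m^2)}$. The low-work protocols stay in an interval of length $O(m)$, on which the energies at all knots are $O(m^2)$. In particular, approximating $\Wex^*$ within a factor $2^{m/3}$ is PSPACE-hard.
\end{theorem}

\section{Analytic examples}\label{sec:examples}

Particular graphs and guarded systems give statements about optimal protocols that need no complexity assumption.

\subsection{Non-unique optimal protocols}

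For $U=U_0-\lambda x$, the optimality system of Ref.~\cite{zd22} reads
\begin{equation}\label{eq:pmp}
\partial_t\rho=\mathcal L_\lambda\rho,\qquad
\partial_t\pi=-\mathcal L_\lambda^\dagger(\pi+U-U_f),\qquad
\lambda=\tfrac12\big[\lambda_f+\langle\partial_x(\pi+U_0)\rangle_t\big],
\end{equation}
with $\rho(\cdot,0)=\rho_{\mathrm{eq},i}$ and $\pi(\cdot,t_f)=0$. Here $\mathcal L_\lambda$ is the Fokker--Planck operator and $U_f=U(\cdot,\lambda_f)$.

If $U_0$ is smooth, every local minimizer of $W$ in $L^2$ solves this system. To see this, define
\begin{equation}
\pi(x,t)=\EE\Big[\int_t^{t_f}\big(\lambda_f-\lambda(s)\big)\big(\lambda(s)-U_0'(X_s)\big)ds\,\Big|\,X_t=x\Big],
\end{equation}
which solves the second equation. A variation of the protocol displaces the path by $\delta X_s=\int_0^s(\partial X_s/\partial X_t)\,\delta\lambda(t)\,dt$. Hence $\delta W/\delta\lambda(t)=2\lambda-\lambda_f-\langle\partial_x(\pi+U_0)\rangle_t$, and its vanishing is the third equation.

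Use the construction of Sec.~\ref{sec:force} with a smooth convolution kernel. The functional $\cW$ is weakly lower semicontinuous on $L^2$. Indeed, weak convergence of $u$ implies uniform convergence of $\int_0^tu\,ds$, and then of the paths by Gronwall's inequality. So the second term of $\omega$ converges, while the first is a squared norm. Together with Eq.~\eqref{eq:apriori}, this shows that
\begin{equation}
\cS=\{u:\ \cW[u]\le\cW_0+\ell\}
\end{equation}
is weakly compact.

For $u\in\cS$, Eq.~\eqref{eq:lower} shows that $\cC(u)$ is a minimum cover and that every unpulsed window has $\int_I(u-1)_+dt\le\ell/2$. Split $\cS$ into the sets $\cS_\cC=\{u\in\cS:\cC(u)=\cC\}$, one for each minimum cover. Each contains the pulse protocol built from its cover.

The functional $\int_I(u-1)_+dt$ is convex and continuous. A weak limit of elements of $\cS_\cC$ therefore has $\cC(u)\subseteq\cC$, and equality holds because both are minimum covers. So $\cW$ attains a minimum on each $\cS_\cC$. The gap between $\ell/2$ and $\ell-4\nu$ keeps different sets $\cS_\cC$ a positive distance apart. Each of these minimizers is thus a local minimizer in all of $L^2$. A graph of $n/2$ disjoint edges has $2^{n/2}$ minimum covers.

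To obtain an exact tie, take the graph whose only edge is $\{1,2\}$. For $i=1,2$, add a side track
\begin{equation}
\road(20i+5),\ \text{gate},\ \road(T-20i-13),\ \text{slide},\ \road(2T).
\end{equation}
Give the two new tracks weights $s/16$ and $(1-s)/16$ relative to the other side tracks, where $\frac14\le s\le\frac34$, and keep $\cW_0$ as before. The new slide $i$ is reached only if vertex window $i$ is pulsed, and it is finished under the pulse protocol for $\cC=\{i\}$. The right side of Eq.~\eqref{eq:lower} drops by at most $\ell/2$, so the description of $\cS$ is unchanged. Uniformly in $s$,
\begin{equation}
\min_{\cS_{\{1\}}}\cW=\cW_0-\frac{s\ell}{2}+o(\ell),\qquad
\min_{\cS_{\{2\}}}\cW=\cW_0-\frac{(1-s)\ell}{2}+o(\ell).
\end{equation}

Fix a large $n$, and let $\Omega_i$ be the set of $s$ for which some global minimizer has $\cC(u)=\{i\}$. These two sets cover $[\frac14,\frac34]$, and each contains one endpoint. The function $V'$ depends continuously on $s$ in the uniform norm, and $\rho_{\mathrm{eq},i}$ does so in $L^1$. Hence $\cW$ is continuous in $s$, uniformly on bounded sets of protocols. Taking weak limits as above shows that both sets $\Omega_i$ are closed. They must therefore intersect, and we conclude the following.

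\begin{theorem}\label{thm:nonunique}
For every sufficiently large even $n$, there is a problem with $U_1=-x$ and smooth $U_0$ in which $U(\cdot,\lambda_i)$ has $O(n)$ wells and the work has at least $2^{n/2}$ distinct local minimizers in $L^2$. Each of them solves Eq.~\eqref{eq:pmp}. There is also a problem with $U_1=-x$ and smooth $U_0$ that has at least two distinct global minimizers.
\end{theorem}

\subsection{Exponentially non-monotonic protocols}

Apply Sec.~\ref{sec:affine} to the Chinese rings puzzle. Here $y_1$ may always be flipped, and
\begin{equation}
G_i=y_{i-1}\wedge\neg y_{i-2}\wedge\dots\wedge\neg y_1\qquad(i\ge2).
\end{equation}
The allowed flips join the $2^n$ assignments into a single path, the reflected Gray code. It runs from zero to the target $(0,\dots,0,1)$, and $2^{n-1}$ of its steps flip $y_1$. There are $N=O(n^2)$ registers, with $N\ge n^2$, so Eq.~\eqref{eq:complete} gives $\Wex^*\le2^{-n^2}$.

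Now take a step protocol with $\Wex<cN^{-4}$, and the legal sequence supplied by Eq.~\eqref{eq:sound}. During one monotonic stretch, the times at which $\lambda$ is less than $5$ from the station of $y_1$ form an interval. No other switch moves in this interval, so all flips of $y_1$ in the stretch traverse the same step of the Gray code. The variables must visit the target, and hence must traverse all $2^{n-1}$ such steps. The protocol therefore has at least $2^{n-1}$ monotonic stretches.

Any piecewise monotonic protocol is an $L^2$ limit of step protocols with no more stretches. Continuity of $W$ then gives our last result.

\begin{theorem}\label{thm:reversals}
For every $n\ge2$ there is an instance of size $O(n^2)$, with $t_f=e^{O(n^4)}$, for which $\Wex^*\le2^{-n^2}$, while every protocol made of fewer than $2^{n-1}$ monotonic stretches has $\Wex\ge cn^{-8}$.
\end{theorem}

The naive, fast and slow protocols compared in Ref.~\cite{zd22} are all monotonic on $(0,t_f)$, so the lower bound applies to each of them.

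\section{Discussion}

Restricting the control changes the nature of the minimum-work problem. With full control, different parts of an ensemble are steered independently. With one parameter they share a single signal, and reconciling their demands can be as hard as solving a general combinatorial problem. This already happens for a uniform force. It therefore also happens for pulling with a harmonic trap of fixed stiffness, since the quadratic term can be absorbed into the molecular potential.

By Theorem~\ref{thm:np}, no polynomial-time method can return near-optimal protocols for all such systems unless $\mathrm{P}=\mathrm{NP}$. This applies to sweep iterations, gradient methods and geometric constructions alike. Theorem~\ref{thm:nonunique} answers the uniqueness question of Ref.~\cite{zd22} in the negative. Theorem~\ref{thm:reversals} shows that the non-monotonicity observed there can be essential on a much larger scale.

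Our results have limits. The potentials are designed for the purpose, and nothing here conflicts with the good numerical performance reported for quartic traps and double wells. Uniqueness for those examples remains open. The gap in Theorem~\ref{thm:np} is large in units of $k_BT$, but we do not claim that it is a large fraction of the work. The gap in Theorem~\ref{thm:pspace} is large as a ratio but small in units of $k_BT$, and it requires Arrhenius-scale durations. We have not proved matching upper bounds on the complexity.

It would be valuable to identify the structure that makes limited control easy. Both constructions need many wells and non-convex potentials. Convex potentials, and potentials with a bounded number of wells, are natural places to look for uniqueness theorems and provably efficient algorithms.

\section*{Supplementary Materials}

\subsection*{SM.1. Density bound from entropy production}

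Equation~\eqref{eq:downhill} is an elementary weighted estimate of Hardy type \cite{muckenhoupt}. Put $f=(\rho e^U)^{1/2}$, so that $\sigma=4\int e^{-U}(\partial_xf)^2dx$. The Cauchy--Schwarz inequality gives
\begin{equation}
f(x)^2\le2f(y)^2+\frac\sigma2\,\Big|\int_x^ye^{U}dz\Big| .
\end{equation}
For $y$ in the flat segment of energy $h$, multiplication by $e^{-U(x)}$ yields
\begin{equation}
\rho(x)\le2e^{h-U(x)}\rho(y)+\frac\sigma2\,|x-y|\,e^{\overline U-U(x)} .
\end{equation}
Integrate over $y$. The segment has unit length and probability at most one, which proves Eq.~\eqref{eq:downhill}.

\subsection*{SM.2. Relaxation inside an interval}

First consider the diffusion reflected at the ends of $I$, whose invariant density is $g_I$. Let $y$ be a point of the lowest well. By hypothesis, $g_I(x)\le e^\Gamma g_I(z)$ for $z$ between $x$ and $y$. For any smooth $f$,
\begin{equation}
\mathrm{Var}_{g_I}f\le\int_Ig_I(x)\big(f(x)-f(y)\big)^2dx\le|I|^2e^\Gamma\int_I(f')^2g_I\,dz .
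\end{equation}
The spectral gap is thus at least $e^{-\Gamma}/121$. A probability density $\rho_0\le2g_I$ has $\|\rho_0/g_I-1\|_{L^2(g_I)}\le1$. This gives the first term of Eq.~\eqref{eq:relax}.

The free and reflected diffusions can be coupled so that they agree until they reach an end of $I$. The probability that this happens by time $s$ is at most twice its value for the stationary reflected diffusion. Choose a smooth function $\varphi:I\to[0,1]$ that equals $1$ near both ends, vanishes at distances greater than $E^{-2}$ from them, and has $|\varphi'|\le CE^2$ and $|\varphi''|\le CE^4$. Since $|\partial_xU|\le CE^2$, we have $|\mathcal L_\lambda^\dagger\varphi|\le CE^4$, and $g_I\le Ce^{-G}$ on the support of $\varphi$. Dynkin's formula bounds the stationary hitting probability by
\begin{equation}
\int_I\varphi\,g_I\,dx+s\int_I|\mathcal L_\lambda^\dagger\varphi|\,g_I\,dx\le C(1+s)E^4e^{-G}.
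\end{equation}
This gives the second term of Eq.~\eqref{eq:relax}.

\end{document}
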